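\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cP}{\mathcal P}
\newcommand{\bD}{\mathbb D}
\allowdisplaybreaks

\begin{document}

\title[Limits of plug-in bandwidth selection]{Limits of plug-in bandwidth selection with functional time series: a counterexample and the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The asymptotically optimal bandwidth for an order $q$ kernel estimator of the long run covariance of a functional time series depends on the trace of that covariance. Rice and Shang estimate this bandwidth by plugging in pilot estimates, and state that the relative error is nearly $T^{-1/2}$ when the autocovariances decay exponentially in $L^2[0,1]^2$. We construct a Gaussian series that satisfies their assumptions and for which their selector, with the prescribed logarithmic pilot bandwidth, converges only logarithmically. We then find what can be achieved for nondegenerate series with such decay that are $L^4$-$m$-approximable at rate $m^{-\rho}$, $\rho>1/2$. With a compactly supported pilot weight bounded by one, and a deterministic pilot bandwidth in the usual range, the best exponent for the plug-in rule is $(2\rho-1)/(4q+4\rho)$. The minimax relative error over all selectors is smaller, and has exact order $T^{-1/2}\log^{q+1/2}T+T^{1/2-\rho}$. An analogous rate holds under polynomial decay. Both minimax rates are attained by estimating the trace with a bandwidth that grows with the index of the principal component.
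\end{abstract}

\maketitle

\section{Introduction}

Inference on the mean of a time series of curves requires an estimate of its long run covariance function $C$. The standard estimators, due to Horv\'ath et al.\ \cite{HKR} and Panaretos and Tavakoli \cite{PT}, are weighted sums of sample autocovariances, and their accuracy depends on a bandwidth. For finite dimensional series this parameter is usually chosen by inserting pilot estimates into the formula for its asymptotically optimal value; see \cite{An,NW,Bu,Po}. Rice and Shang \cite{RS} carried this approach over to functional data, building on \cite{BHR,HRW}. For a final weight function of order $q$ and a suitable pilot, they state a relative error of order $T^{-r/(2q+2r+1)}$ when the autocovariances $\gamma_\ell$ satisfy $\sum|\ell|^{q+r}\|\gamma_\ell\|<\infty$, and of order $T^{-1/2}\log^{q+1/2}T$ when $\|\gamma_\ell\|$ decays exponentially. Here $\|\cdot\|$ is the norm of $L^2[0,1]^2$, that is, the Hilbert--Schmidt norm.

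Limits on the accuracy of smoothing parameter selection were obtained by Hall and Marron \cite{HM} and Fan and Marron \cite{FM} for density estimation, and Nordman and Lahiri \cite{NL} compare the rates of block length selectors. Lower bounds for scalar spectral estimation go back to Samarov \cite{Sa}. Kartsioukas et al.\ \cite{KSH} give minimax rates in Hilbert--Schmidt norm for the spectral density of a function valued process. The functional bandwidth problem has a feature that none of these results addresses. The optimal bandwidth involves the trace $\int C(u,u)du$, and in infinite dimensions the trace is not continuous in the Hilbert--Schmidt norm. An autocovariance that is spread over many directions can have negligible norm and a sizeable trace. Such traces also arise in centering norm based tests for a mean, where they are estimated from the traces of sample autocovariances \cite{APR}.

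We show that this feature changes the problem. First, Theorems 2.1 and 2.2 of \cite{RS} do not hold in the generality stated: we give a Gaussian counterexample, and a corrected bound for the plug-in rule. Second, the rates stated in \cite{RS} can nevertheless be reached by a different selector. For nondegenerate series that are $L^4$-$m$-approximable at rate $m^{-\rho}$, where $1/2<\rho\le q+r+1/2$ and $r=\infty$ stands for exponential decay, the minimax relative error is the rate stated in \cite{RS} plus $T^{1/2-\rho}$. The main step is an estimator of the trace of $C$ that, for $\rho>1$, converges as fast as the usual estimator of $C$ does in norm. When $\rho<q+r+1/2$, the trace of every lag window estimator with nonrandom weights is polynomially slower in the worst case. No linearity, eigenvalue decay or eigenvalue spacing is assumed.

Our estimator removes leading eigendirections in order to lower the variance of a trace estimate. This idea is known as deflation in numerical linear algebra \cite{GSO,MMMW}. We apply it to a different extent on each dyadic band of lags, in a telescoping sum similar to those of multilevel Monte Carlo \cite{Gi}. The approximation of quadratic forms by $m$-dependent ones follows the approach of Liu and Wu \cite{LW}.

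Section \ref{main} defines the selectors and states the results. The processes that give the counterexample and the lower bounds are constructed in Section \ref{examples}, and Section \ref{proofs} contains the proofs.

\section{Statement of method and main results}\label{main}

Let $\{X_t\}$ be a stationary sequence in $L^2[0,1]$ with mean $\mu$. We identify kernels with integral operators, put $(x\otimes y)(u,s)=x(u)y(s)$, and write $\|\cdot\|_1$ for the trace norm. Fix $q\ge1$ and let
\[
\gamma_\ell=E(X_0-\mu)\otimes(X_\ell-\mu),\qquad C^{(p)}=\sum_{\ell=-\infty}^\infty|\ell|^p\gamma_\ell,\qquad C=C^{(0)},\qquad \tau=\tr C .
\]
When $C$ is continuous, $\tau=\int_0^1C(u,u)du$. The bandwidth targeted in \cite{RS} is
\begin{equation}\label{hopt}
h_{opt}=\mathfrak h(C^{(q)},C,\tau),\qquad
\mathfrak h(B,A,x)=\mathfrak c\left(\frac{T\|B\|^2}{\|A\|^2+x^2}\right)^{1/(2q+1)} .
\end{equation}
The constant $\mathfrak c$ depends only on the final weight function and cancels from relative errors. We set $\mathfrak h=1$ if the denominator vanishes. Formula \eqref{hopt} comes from minimizing the leading terms of the mean squared normed error, and we take it as the definition of the target.

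By a pilot weight we mean an even function $W$ that is continuous at zero, vanishes outside $[-1,1]$, and satisfies $|W|\le W(0)=1$. Any other bounded support reduces to this one by rescaling the bandwidth. We say that $W$ has order at least $q_1>0$ if $1-W(x)=O(|x|^{q_1})$ as $x\to0$. A flat-top weight \cite{PR}, such as
\[
W_\infty(x)=\min\{1,2(1-|x|)_+\},
\]
has order at least $q_1$ for every $q_1$. Given $X_1,\dots,X_T$, put
\[
\hat\gamma_\ell=\frac1T\sum_{1\le s,\,s+\ell\le T}(X_s-\bar X)\otimes(X_{s+\ell}-\bar X),\qquad
\hat C^{(p)}_{h}=\sum_\ell W\Bigl(\frac\ell h\Bigr)|\ell|^p\hat\gamma_\ell,\qquad \hat C_h=\hat C_h^{(0)} .
\]
The plug-in selector with pilot bandwidth $h_1$ is
\[
\hat h_{opt}=\mathfrak h\bigl(\hat C^{(q)}_{h_1},\hat C_{h_1},\tr\hat C_{h_1}\bigr).
\]
For a random element $\xi$ of a normed space, write $\nu_p(\xi)=(E\|\xi\|^p)^{1/p}$.

\begin{assumption}[$\rho$]\label{A1}
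$X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ for a measurable $g$ and iid $\epsilon_t$. Let $X_{0,m}$ be obtained from $X_0$ by replacing the $\epsilon_i$, $i\le -m$, with independent copies. Then, with $\rho>1/2$,
\[
\nu_4(X_0-\mu)\le M,\qquad \nu_4(X_0-X_{0,m})\le Mm^{-\rho}\quad(m\ge1).
\]
\end{assumption}

\begin{assumption}[$r$]\label{A2}
If $0<r<\infty$, then $\sum_\ell(1+|\ell|)^{q+r}\|\gamma_\ell\|\le M$. If $r=\infty$, then $\|\gamma_\ell\|\le Me^{-d|\ell|}$ for a given $d>0$.
\end{assumption}

These are the conditions of \cite{RS}, where in addition $\rho>4$, $r\ge q$ and a moment of order above four are required. Assumption \ref{A1} is a form of the $L^4$-$m$-approximability of \cite{HK}. Throughout we write
\[
a=\rho-1/2 .
\]
Let $\cP(\rho,r)$ be the class of series that satisfy both assumptions and are nondegenerate, in the sense that $\min\{\|C\|,\|C^{(q)}\|\}\ge1/M$. The risk of a selector $\tilde h$ is
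\[
R_T(\tilde h)=\sup_{\cP(\rho,r)}E\min\bigl\{1,|\tilde h/h_{opt}-1|\bigr\}.
\]
The first result concerns a single series, which does not depend on $T$.

\begin{theorem}\label{th-ex}
Let $\rho>1/2$ and $b>a$. There is a Gaussian series with continuous autocovariance functions that belongs to $\cP(\rho,\infty)$ for every $d>0$, with a suitable $M$, and has the following properties for every pilot weight $W$.
\begin{enumerate}
\item[(i)] If $h_1\to\infty$ is nonrandom and $h_1^{2q+1}/T\to0$, then for every sequence $\delta_T\to0$,
\[
P\left(\left|\frac{\hat h_{opt}}{h_{opt}}-1\right|\ge\delta_T\Biggl[h_1^{-b}+\Bigl(\frac{h_1^{2q+1}}{T}\Bigr)^{1/2}\Biggr]\right)\to1 .
\]
\item[(ii)] Suppose that $h_1$ may depend on the data and that $P(h_1\le H_T)\to1$, where $H_T\ge1$ is nonrandom and $H_T^{2q+2b+2}/T\to0$. Then for some $c>0$,
\[
P\bigl(\hat h_{opt}/h_{opt}\le1-cH_T^{-b}\bigr)\to1 .
\]
\end{enumerate}
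\end{theorem}

For $\rho>4$ this series satisfies all the assumptions of \cite{RS}. With a flat-top pilot and $h_1$ proportional to $\log T$, the relative error is at least $c\log^{-b}T$ with probability tending to one, which contradicts Theorem 2.2 of \cite{RS}. Their Theorem 2.1 asserts the rate $h_1^{-\min\{q_1,r\}}$ for a pilot of order $q_1$ when $h_1$ is a small power of $T$. This fails whenever $\min\{q_1,r\}>\rho-1/2$. The gap is in Lemmas 4.1 and 4.3 of \cite{RS}, where bias bounds valid in $L^2[0,1]^2$ are used on the diagonal $u=s$. The following bound does hold.

\begin{theorem}\label{th-plug}
Let $W$ have order at least $q_1$, where $q_1\ne a$, and let $\alpha=\min\{q_1,r,a\}$. There is a constant $c$ such that for all nonrandom $1\le h_1\le T$,
\[
R_T(\hat h_{opt})\le c\bigl[(h_1^{2q+1}/T)^{1/2}+h_1^{-\alpha}\bigr].
\]
\end{theorem}

Thus the plug-in rule remains consistent, and Theorem 2.1 of \cite{RS} is correct for Bartlett, Parzen and Tukey--Hanning pilots, which have $q_1\le2<a$ when $\rho>4$. What fails is the gain from pilots of high order. If $r\ge a$, a flat-top pilot with $h_1=T^{1/(2q+2a+1)}$ gives the exponent
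\[
\frac{a}{2q+2a+1}=\frac{2\rho-1}{4q+4\rho}.
\]
The bracket in Theorem \ref{th-ex}(i) is at least $T^{-b/(2q+2b+1)}$, and $b>a$ is arbitrary. Hence no pilot covered there gives a larger exponent for all series satisfying the assumptions, even when $r=\infty$.

To do better one must use long lags in estimating $\tau$, without incurring their variance. In the Hilbert--Schmidt norm, that variance comes mainly from the leading eigendirections of $C$. By Assumption \ref{A2}, any small set of directions carries little covariance at long lags. This suggests discarding more directions as the lag grows.

\medskip
{\it Deflated bandwidth selection method:}
\begin{enumerate}
\item Use the weight $W_\infty$. Let $h\ge4$ be the smallest power of two that is at least $T^{1/(2q+2r+1)}$ if $r<\infty$, and at least $d^{-1}\log T$ if $r=\infty$. Put $n=\lfloor T/5\rfloor$ and $L_k=2^kh$, and let $K$ be the largest integer with $L_K\le n$. We take $T$ so large that $K\ge1$.
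\item Let $\tilde C$ be the estimator $\hat C_h$ computed from $X_1,\dots,X_n$. Let $P_k$ be the projection onto the eigenfunctions of $\tilde C$ that belong to its $4^k$ eigenvalues of largest modulus, or onto the range of $\tilde C$ if its rank is smaller. Ties are broken by any measurable rule.
\item With $Z_t=(X_{2n+t}-X_{4n+t})/\sqrt2$, compute
\[
\hat\Gamma_k=\frac1n\sum_{s,t=1}^nW_\infty\Bigl(\frac{t-s}{L_k}\Bigr)Z_s\otimes Z_t,\qquad
\check\tau=\tr\hat\Gamma_0+\sum_{k=1}^K\tr\bigl\{(I-P_k)(\hat\Gamma_k-\hat\Gamma_{k-1})\bigr\}.
\]
\item Select $\check h=\mathfrak h(\hat C_h^{(q)},\hat C_h,\check\tau)$.
\end{enumerate}

In effect the $j$th eigenfunction of $\tilde C$ receives a bandwidth of order $\min\{h\sqrt j,T\}$, and the null space of $\tilde C$ receives one of order $T$. The differencing in step (3) removes the mean. As in \cite{RS}, the pilot bandwidth depends on $r$ or $d$. Neither $\rho$ nor $M$ is used. Define
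\[
(\phi_T,\psi_T)=
\begin{cases}
\bigl(T^{-(q+r)/(2q+2r+1)},\;T^{-r/(2q+2r+1)}\bigr),&r<\infty,\\[2pt]
\bigl(T^{-1/2}\log^{1/2}T,\;T^{-1/2}\log^{q+1/2}T\bigr),&r=\infty.
\end{cases}
\]

\begin{theorem}\label{th-band}
Let $0<r\le\infty$ and $0<a\le q+r$, and let $M$ exceed a constant depending only on $q,r,\rho,d$. There are $c_1,c_2>0$ such that for all large $T$,
\[
c_1(\psi_T+T^{-a})\le\inf_{\tilde h}R_T(\tilde h)\le R_T(\check h)\le c_2(\psi_T+T^{-a}),
\]
where the infimum is over all measurable functions of $X_1,\dots,X_T$.
\end{theorem}

In this range the rates $\psi_T$ stated in \cite{RS} therefore cannot be improved, not even by a logarithmic factor, and $\check h$ attains them for every $\rho\ge1$. When $r=\infty$, no selector attains them for $\rho<1$. The restriction $a\le q+r$ is used only for the lower bound. If it fails, Assumption \ref{A2} follows from Assumption \ref{A1}, up to the constant, by Lemma \ref{lem-lin}.

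The last result isolates the role of the trace. Call an estimator of $\tau$ \emph{isotropic} if it has the form $\sum_{s,t=1}^TA_{st}\langle X_s,X_t\rangle$ for a nonrandom real matrix $A$. This includes the trace of every lag window, batch means or multitaper estimator with nonrandom tuning parameters.

\begin{theorem}\label{th-trace}
Under the conditions of Theorem \ref{th-band}, as $T\to\infty$,
\[
\inf_{\tilde\tau\ \mathrm{isotropic}}\ \sup_{\cP(\rho,r)}\nu_2(\tilde\tau-\tau)\asymp T^{-a/(2a+1)} .
\]
If $(\rho,r)\ne(1,\infty)$, then, with the infimum over all estimators,
\[
\inf_{\tilde\tau}\sup_{\cP(\rho,r)}\nu_2(\tilde\tau-\tau)\asymp\sup_{\cP(\rho,r)}\nu_2(\check\tau-\tau)\asymp\phi_T+T^{-a}.
\]
If $(\rho,r)=(1,\infty)$, these two risks lie between constant multiples of $\phi_T$ and $\phi_T\log^{1/2}T$.
\end{theorem}

Isotropic estimators are thus polynomially suboptimal whenever $a<q+r$. When $r>(2q+1)a$ their worst case error is also of larger order than $\psi_T$, so giving the trace its own deterministic pilot bandwidth does not estimate it accurately enough.

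\section{Construction of the examples}\label{examples}

\subsection{A scalar building block}
Let $L\ge1$ be an integer and $0\le\theta\le L^{-a-1}/4$. A \emph{block} with parameters $(L,\theta)$ is a centered stationary Gaussian sequence $Y_t$ of unit variance whose autocovariance is $-\theta$ at lags $L\le|\ell|<2L$ and zero at all other nonzero lags. It exists because
\[
f(\lambda)=1-2\theta\sum_{L\le\ell<2L}\cos\ell\lambda\in[1/2,3/2],
\]
and the eigenvalues of its covariance matrices lie in the same interval.

By the Fej\'er--Riesz theorem, $f(\lambda)=|\beta(e^{i\lambda})|^2$ for a real polynomial $\beta(z)=\sum_{j<2L}\beta_jz^j$ with no zeros in the closed unit disc. We realize the block as $Y_t=\sum_j\beta_j\xi_{t-j}$ with iid standard normal $\xi_t$. Since $\log|\beta|$ is harmonic and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\log\beta_0^2=\frac1{2\pi}\int_{-\pi}^\pi\log f\ge-\frac1{2\pi}\int_{-\pi}^\pi(f-1)^2=-2L\theta^2 .
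\]
Hence $\sum_{j\ge1}\beta_j^2=1-\beta_0^2\le2L\theta^2$, and for $m\ge1$,
\begin{equation}\label{block}
E(Y_0-Y_{0,m})^2\le4L\theta^2\,\mathbf 1\{m<2L\}\le(2/m)^{2\rho}.
\end{equation}
Centered Gaussian elements satisfy $\nu_4^4\le3\nu_2^4$. It follows that a series $\sum_jY_t^jx_j$, built from independent blocks $Y^j$ and fixed functions with $\sum\|x_j\|^2<\infty$, satisfies Assumption \ref{A1} with a constant depending only on $\rho$ and $\sum\|x_j\|^2$.

\subsection{The counterexample}\label{sec-ex}
Let $\bD=\{1,2,4,\dots\}$ and $N_L=2^{L^2-1}$. Label the trigonometric basis of $L^2[0,1]$ as $\{e_{L,j}:L\in\bD,\ 1\le j\le N_L\}$, and put $\Pi_L=\sum_je_{L,j}\otimes e_{L,j}$. With independent blocks $Y^{L,j}$ of parameters $(L,L^{-a-1}/4)$, define
\begin{equation}\label{ex}
X_t=\sum_{L\in\bD}\Bigl(\frac{L^{a-b}}{N_L}\Bigr)^{1/2}\sum_{j=1}^{N_L}Y_t^{L,j}e_{L,j}.
\end{equation}
Assumption \ref{A1} holds because $b>a$. We have $\gamma_0=\sum_LL^{a-b}\Pi_L/N_L$ and
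\begin{equation}\label{ex-cov}
\gamma_\ell=-\frac{L^{-b-1}}4\,\frac{\Pi_L}{N_L}\quad(L\le|\ell|<2L),\qquad
C=\sum_{L\in\bD}L^{a-b}\Bigl(1-\frac{L^{-a}}2\Bigr)\frac{\Pi_L}{N_L}.
\end{equation}
These kernels are continuous, since $|\Pi_L(u,s)|\le2N_L$. For $\ell\ne0$ we have $\|\gamma_\ell\|\le N_L^{-1/2}\le2^{1/2-\ell^2/8}$, whereas $|\tr\gamma_\ell|$ is of order $|\ell|^{-b-1}$. Finally, $Ce_{1,1}=e_{1,1}/2$ and $C^{(q)}e_{1,1}=-e_{1,1}/2$. So for every $d$ the series lies in $\cP(\rho,\infty)$ with a suitable $M$.

\subsection{A family for the lower bounds}\label{sec-fam}
Let $e_1,e_2,\dots$ be orthonormal and $\Pi=\sum_{j\le N}e_j\otimes e_j$. Take independent blocks $Y$ with parameters $(1,1/4)$ and $Y^1,\dots,Y^N$ with parameters $(L,\theta)$, where $L\ge2$, and put
\begin{equation}\label{fam}
X_t=Y_te_1+N^{-1/2}\sum_{j=1}^NY_t^je_j .
\end{equation}
Then $\gamma_{\pm1}=-e_1\otimes e_1/4$ and $\gamma_\ell=-\theta\Pi/N$ for $L\le|\ell|<2L$, and the other $\gamma_\ell$ with $\ell\neq0$ vanish. Therefore
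\begin{equation}\label{fam-cov}
\begin{gathered}
C=\tfrac12e_1\otimes e_1+(1-2L\theta)\frac\Pi N,\qquad \tau=\tfrac32-2L\theta,\\
C^{(q)}=-\tfrac12e_1\otimes e_1-2\theta\sum_{L\le\ell<2L}\ell^q\,\frac\Pi N .
\end{gathered}
\end{equation}
If $M$ exceeds a constant depending only on $q,r,\rho,d$, this series belongs to $\cP(\rho,r)$ whenever
\begin{equation}\label{fam-cond}
0\le\theta\le L^{-a-1}/4\qquad\text{and}\qquad
\frac{\theta}{\sqrt N}\le\begin{cases}L^{-q-r-1},&r<\infty,\\ e^{-2dL},&r=\infty.\end{cases}
\end{equation}
The second condition can always be met by increasing $N$, and this leaves $\tau$ unchanged.

\section{Proofs}\label{proofs}

The letter $c$ denotes positive constants, which may change from line to line and depend only on $q,r,\rho,d,M,W$, and on $b$ in the proof of Theorem \ref{th-ex}. The statistics $\hat\gamma_\ell$ and $\check\tau$ are unchanged by a shift of the data, so we take $\mu=0$. For a random element $S$ of a Hilbert space let $\sd(S)=\nu_2(S-ES)$. Put $\mathcal F_t=\sigma(\epsilon_i,\,i\le t)$.

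We say that a centered sequence $U_t$ has \emph{span} $m$ if $U_t=u(\epsilon_t,\dots,\epsilon_{t-m+1})$ for a fixed function $u$. For $m\in\bD$ let
\[
X_t^{[m]}=E(X_t\mid\epsilon_t,\dots,\epsilon_{t-m+1}),\qquad D^{(1)}=X^{[1]},\qquad D^{(m)}=X^{[m]}-X^{[m/2]}\quad(m\ge2).
\]
Since $X_0^{[m]}=E(X_{0,m}\mid\mathcal F_0)$, Jensen's inequality gives $\nu_4(X_0-X_0^{[m]})\le Mm^{-\rho}$. Consequently $D^{(m)}$ has span $m$, and
\begin{equation}\label{dyadic}
X_t=\sum_{m\in\bD}D_t^{(m)},\qquad \sqrt m\,\nu_4(D_0^{(m)})\le cm^{-a}.
\end{equation}
Let $F(\lambda)=\sum_\ell\gamma_\ell e^{-i\ell\lambda}$, and let $F_m$ be the corresponding function for $X^{[m]}$.

\begin{lemma}\label{lem-lin}
Suppose that Assumption \ref{A1} holds and $m\in\bD$. For any finite family of nonrandom bounded operators $A_t$, with $|A|^2=\sum_t\|A_t\|_{op}^2$,
\begin{equation}\label{lin}
\nu_4\Bigl(\sum_tA_tX_t\Bigr)\le c|A|,\qquad \nu_4\Bigl(\sum_tA_t(X_t-X_t^{[m]})\Bigr)\le cm^{-a}|A| .
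\end{equation}
Moreover,
\begin{equation}\label{tail}
\sum_{m\le|\ell|<2m}\|\gamma_\ell\|_1\le cm^{-a},\qquad \sup_\lambda\|F(\lambda)-F_m(\lambda)\|\le cm^{-a},
\end{equation}
and $C$ is nonnegative with $\tau\le c$.
\end{lemma}

\begin{proof}
For independent centered $\xi_j$, expanding the fourth power gives $E\|\sum\xi_j\|^4\le3(\sum\nu_4^2(\xi_j))^2$. If $U$ has span $m$, apply this to each residue class modulo $m$ and use the Cauchy--Schwarz inequality to get
\begin{equation}\label{span}
\nu_4\Bigl(\sum_tA_tU_t\Bigr)\le3^{1/4}\sqrt m\,\nu_4(U_0)|A| .
\end{equation}
Summing over the decomposition \eqref{dyadic} proves \eqref{lin}.

Choose contractions $A_\ell$ with $\|\gamma_\ell\|_1=\tr(A_\ell\gamma_\ell)$. For $\ell\ge m$, $X_{-\ell}$ is independent of $X_0^{[m]}$, so
\[
\sum_{m\le\ell<2m}\|\gamma_\ell\|_1=E\Bigl\langle\sum_{m\le\ell<2m}A_\ell X_{-\ell},\,X_0-X_0^{[m]}\Bigr\rangle\le c\sqrt m\,m^{-\rho}.
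\]
Negative lags follow by taking adjoints. In particular $\sum\|\gamma_\ell\|_1\le c$, and hence
\[
F(\lambda)=\lim_{N\to\infty}\frac1NE\Bigl(\sum_{s=1}^Ne^{is\lambda}X_s\Bigr)\otimes\Bigl(\sum_{t=1}^Ne^{-it\lambda}X_t\Bigr).
\]
The same formula holds for $F_m$. Subtracting the two and applying \eqref{lin} to real and imaginary parts gives the second bound in \eqref{tail}. Taking $\lambda=0$ shows that $C\ge0$.
\end{proof}

Let $\Phi$ be a bilinear map into a Hilbert space with $\|\Phi(x,y)\|\le\|x\|\|y\|$. We shall use $x\otimes y$, and $\langle Qx,y\rangle$ for an orthogonal projection $Q$. For real weights $w_\ell$, put $|w|^2=\sum w_\ell^2$ and
\[
S_w(U,V)=\frac1n\sum_{s,t=1}^nw_{t-s}\Phi(U_s,V_t),\qquad S_w(U)=S_w(U,U).
\]

\begin{lemma}\label{lem-quad}
Under Assumption \ref{A1}, for all $n\ge1$ and $m\in\bD$,
\[
\sd S_w(X)\le c|w|n^{-1/2},\qquad \sd\bigl(S_w(X)-S_w(X^{[m]})\bigr)\le cm^{-a}|w|n^{-1/2}.
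\]
\end{lemma}

\begin{proof}
By \eqref{dyadic} and bilinearity, it is enough to show that if $U$ and $V$ have spans $j$ and $k$, then
\begin{equation}\label{pair}
\sd S_w(U,V)\le c\eta\sqrt{jk/n},\qquad\text{where }\eta=|w|\nu_4(U_0)\nu_4(V_0).
\end{equation}
By symmetry we may assume $k\le j$. We split the double sum $nS_w(U,V)$ into three parts, and bound the summands in each by \eqref{span}.

The part with $t\le s-j$ is $\sum_s\Phi(U_s,\sum_{t\le s-j}w_{t-s}V_t)$. Its $s$th summand has $\nu_2$ norm at most $c\eta\sqrt k$, is $\mathcal F_s$-measurable, and has mean zero given $\mathcal F_{s-j}$. Summands at distance $j$ or more are therefore orthogonal.

The part with $t\ge s+j$ is $\sum_t\Phi(\sum_{s\le t-j}w_{t-s}U_s,V_t)$. Its summands have $\nu_2$ norm at most $c\eta\sqrt j$, and in the same way they are orthogonal at distance $k$ or more.

The remaining part is $\sum_s\Phi(U_s,\sum_{|t-s|<j}w_{t-s}V_t)$. Its summands have $\nu_2$ norm at most $c\eta\sqrt k$ and are independent at distance $3j$ or more.

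Each part thus has variance at most $cnjk\eta^2$, which proves \eqref{pair}.
\end{proof}

We record two consequences, taking $n=T$ and $\Phi(x,y)=x\otimes y$. Since
\[
S_w(X)-\sum_\ell w_\ell\hat\gamma_\ell=\frac1T\sum_{s,t=1}^Tw_{t-s}\bigl(X_s\otimes\bar X+\bar X\otimes X_t-\bar X\otimes\bar X\bigr),
\]
the Cauchy--Schwarz inequality and \eqref{lin} give
\begin{equation}\label{center}
\nu_2\Bigl(\Bigl\|S_w(X)-\sum_\ell w_\ell\hat\gamma_\ell\Bigr\|_1\Bigr)\le\frac cT\sum_{|\ell|<T}|w_\ell|\le\frac{c|w|}{\sqrt T}.
\end{equation}
Also $ES_w(X)=\sum w_\ell\bar\gamma_\ell$, where $\bar\gamma_\ell=(1-|\ell|/T)_+\gamma_\ell$. Lemma \ref{lem-quad}, applied with $x\otimes y$ and with $\langle x,y\rangle$, therefore yields
\begin{equation}\label{dev}
\nu_2\Bigl(\sum_\ell w_\ell(\hat\gamma_\ell-\bar\gamma_\ell)\Bigr)+\nu_2\Bigl(\sum_\ell w_\ell\tr(\hat\gamma_\ell-\bar\gamma_\ell)\Bigr)\le\frac{c|w|}{\sqrt T}.
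\end{equation}

\medskip
{\it Proof of Theorem \ref{th-plug}:}
On $\cP(\rho,r)$ the quantities $\|C^{(q)}\|$, $\|C\|$ and $\tau$ are bounded above and away from zero. The local Lipschitz continuity of \eqref{hopt} then gives
\begin{equation}\label{lip}
\min\bigl\{1,|\mathfrak h(B,A,x)/h_{opt}-1|\bigr\}\le c\bigl(\|B-C^{(q)}\|+\|A-C\|+|x-\tau|\bigr)
\end{equation}
for all $B,A,x$. Let $p\in\{0,q\}$, and apply \eqref{dev} with $w_\ell=W(\ell/h_1)|\ell|^p$. Replacing $\bar\gamma_\ell$ by $\gamma_\ell$ costs at most $ch_1/T$, so
\begin{align}
\nu_2(\hat C_{h_1}^{(p)}-C^{(p)})&\le c(h_1^{2p+1}/T)^{1/2}+\sum_\ell\{1-W(\ell/h_1)\}|\ell|^p\|\gamma_\ell\|,\label{pilot}\\
\nu_2(\tr\hat C_{h_1}-\tau)&\le c(h_1/T)^{1/2}+\sum_\ell\{1-W(\ell/h_1)\}\|\gamma_\ell\|_1.\label{pilot-tr}
\end{align}
We have $0\le1-W(x)\le c\min\{1,|x|^{q_1}\}\le c|x|^\alpha$. By Assumption \ref{A2}, the sum in \eqref{pilot} is at most $ch_1^{-\alpha}$. By \eqref{tail}, and because $q_1\ne a$, the sum in \eqref{pilot-tr} is at most
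\begin{equation}\label{tr-bias}
c\sum_{m\in\bD}\min\{1,(m/h_1)^{q_1}\}m^{-a}\le ch_1^{-\min\{q_1,a\}}.
\end{equation}
The theorem now follows from \eqref{lip}. \qed

\medskip
{\it Proof of Theorem \ref{th-ex}:}
Consider the series \eqref{ex}, and put
\[
\bar B=\sum_\ell W(\ell/h_1)|\ell|^q\bar\gamma_\ell,\qquad \bar C=\sum_\ell W(\ell/h_1)\bar\gamma_\ell .
\]
By \eqref{ex-cov}, all the $\gamma_\ell$ are diagonal in one basis, and $\gamma_\ell\le0$ for $\ell\ne0$. Since $|W|\le W(0)=1$, it follows that $\bar C\ge C\ge0$, and that for every $H\ge\max\{1,h_1\}$,
\begin{equation}\label{signs}
\|\bar B\|\le\|C^{(q)}\|,\qquad\|\bar C\|\ge\|C\|,\qquad\tr\bar C-\tau\ge\sum_{|\ell|>H}|\tr\gamma_\ell|\ge\tfrac12(2H)^{-b}.
\end{equation}
The last inequality uses the band $L\le|\ell|<2L$ with $H<L\le2H$. All three biases lower the selected bandwidth, so they cannot cancel.

For (ii), apply \eqref{dev} to one lag at a time to get
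\[
\sum_{|\ell|\le H_T}(1+|\ell|)^q\bigl(\|\hat\gamma_\ell-\bar\gamma_\ell\|+|\tr(\hat\gamma_\ell-\bar\gamma_\ell)|\bigr)=O_P(H_T^{q+1}T^{-1/2})=o_P(H_T^{-b}).
\]
On the event $h_1\le H_T$, this sum bounds $\|\hat C^{(q)}_{h_1}-\bar B\|$, $\|\hat C_{h_1}-\bar C\|$ and $|\tr\hat C_{h_1}-\tr\bar C|$. Together with \eqref{signs} and \eqref{hopt}, this proves (ii).

For (i), put $v_T=(h_1^{2q+1}/T)^{1/2}$ and $w_\ell=W(\ell/h_1)|\ell|^q$. Let $\Delta=S_w(X)-\bar B$, where $n=T$ and $\Phi(x,y)=x\otimes y$. By Lemma \ref{lem-quad} and the first inequality in \eqref{center}, $\|\Delta\|=O_P(v_T)$ and $\hat C_{h_1}^{(q)}=\bar B+\Delta+o_P(v_T)$. By \eqref{dev}, the norm and the trace of $\hat C_{h_1}-\bar C$ are $O_P((h_1/T)^{1/2})=o_P(v_T)$. By dominated convergence, $(\bar B,\bar C,\tr\bar C)\to(C^{(q)},C,\tau)$. A Taylor expansion therefore gives
\begin{equation}\label{taylor}
\log\frac{\hat h_{opt}}{h_{opt}}=\log\frac{\mathfrak h(\bar B,\bar C,\tr\bar C)}{h_{opt}}+\frac{2\langle C^{(q)},\Delta\rangle}{(2q+1)\|C^{(q)}\|^2}+o_P(v_T).
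\end{equation}
The first term on the right is nonrandom, and by \eqref{signs} it is at most $-ch_1^{-b}$.

Because $C^{(q)}$ is diagonal and the coordinates of $X$ are independent, we can write $\langle C^{(q)},\Delta\rangle=-\zeta/2+\zeta'$, where $\zeta'$ is independent of
\[
\zeta=T^{-1}(Y^\top AY-EY^\top AY),\qquad Y=(Y_t^{1,1})_{t=1}^T,\qquad A_{st}=w_{t-s}.
\]
As $W\ge1/2$ near zero, the Frobenius norm of $A$ satisfies $\|A\|_F^2\asymp Th_1^{2q+1}$, while $\|A\|_{op}\le ch_1^{q+1}=o(\|A\|_F)$. The covariance matrix of $Y$ has its eigenvalues in $[1/2,3/2]$. Hence $\zeta=\sum_j\kappa_j(\xi_j^2-1)$ with iid standard normal $\xi_j$, where $\sum\kappa_j^2\asymp v_T^2$ and $\max|\kappa_j|=o(v_T)$. By Lyapunov's theorem, $\zeta/\sd(\zeta)$ is asymptotically standard normal. Conditioning on $\zeta'$, we obtain
\begin{equation}\label{anti}
\sup_xP\bigl(|\langle C^{(q)},\Delta\rangle-x|\le\delta_Tv_T\bigr)\to0\qquad\text{for every }\delta_T\to0 .
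\end{equation}

By passing to subsequences, we may assume that $h_1^{-b}/v_T$ either tends to infinity or is bounded. In the first case the nonrandom term dominates \eqref{taylor}, and (i) follows. In the second case (i) follows from \eqref{anti}, since the remainder in \eqref{taylor} is at most $\delta_T'v_T$ in modulus with probability tending to one, for some $\delta_T'\to0$. \qed

\medskip
The next lemma is the main step in the analysis of $\check\tau$. On a band of lags away from zero, it replaces the constant in Lemma \ref{lem-quad} by the norm of the deflated long run covariance, up to small terms.

\begin{lemma}\label{lem-band}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Let $L\in\bD$ with $8\le L\le n$, let $w_\ell=W_\infty(\ell/L)-W_\infty(2\ell/L)$, and let $\Phi(x,y)=\langle Qx,y\rangle$ for a nonrandom orthogonal projection $Q$. Then
\[
\sd S_w(X)\le c\sqrt{L/n}\,\bigl(\|QCQ\|+L^{-a}+L^{-1}+n^{-1/2}\bigr).
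\]
\end{lemma}

\begin{proof}
The weights are even, lie in $[0,1]$, vanish unless $L/4<|\ell|<L$, and satisfy $|w_{\ell+1}-w_\ell|\le4/L$. Take $m=L/8$. By Lemma \ref{lem-quad}, replacing $X$ with $X^{[m]}$ changes the standard deviation by at most $cL^{-a}\sqrt{L/n}$. Put
\[
U_t=QX_t^{[m]},\qquad g_\ell=EU_0\otimes U_\ell,\qquad p_{ts}=w_{t-s}\mathbf 1\{1\le s<t\le n\},\qquad V_t=\sum_sp_{ts}U_s ,
\]
so that $S_w(X^{[m]})=(2/n)\sum_t\langle U_t,V_t\rangle$. For all $t,t'$,
\[
E\langle U_t,V_t\rangle\langle U_{t'},V_{t'}\rangle=\langle g_{t'-t},\,EV_t\otimes V_{t'}\rangle .
\]
To see this, note that $V_t$ is $\mathcal F_{t-2m}$-measurable. If $|t-t'|<m$, then $(U_t,U_{t'})$ is independent of $(V_t,V_{t'})$. Otherwise the later of $U_t$ and $U_{t'}$ is independent of the other three variables, and both sides vanish.

Let $G=QF_mQ$ and $\hat p(\lambda,\omega)=\sum_{t,s}p_{ts}e^{i(t\lambda-s\omega)}$. Since $g_\ell=(2\pi)^{-1}\int_{-\pi}^\pi e^{i\ell\lambda}G(\lambda)d\lambda$,
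\begin{align}
E\{S_w(X^{[m]})\}^2&=\frac4{n^2}\sum_{t,s,t',s'}p_{ts}p_{t's'}\langle g_{t'-t},g_{s'-s}\rangle\notag\\
&\le\frac1{2\pi^2n^2}\int_{-\pi}^\pi\!\int_{-\pi}^\pi|\hat p(\lambda,\omega)|^2\bigl(\|G(\lambda)\|^2+\|G(\omega)\|^2\bigr)d\lambda\,d\omega .\label{fourier}
\end{align}
Assumption \ref{A2} gives $\|F(\lambda)-C\|\le|1-e^{i\lambda}|\sum|\ell|\|\gamma_\ell\|\le c|1-e^{i\lambda}|$. Combined with \eqref{tail}, this shows that
\[
\|G(\lambda)\|\le\|QCQ\|+cL^{-a}+c|1-e^{i\lambda}| .
\]
By Parseval's identity, \eqref{fourier} is then at most $cn^{-2}$ times
\[
(\|QCQ\|^2+L^{-2a})\sum_{t,s}p_{ts}^2+\sum_{t,s}(p_{t+1,s}-p_{ts})^2+\sum_{t,s}(p_{t,s+1}-p_{ts})^2 ,
\]
where the sums run over $\mathbb Z^2$. The first sum is at most $nL$. In each of the other two there are at most $cnL$ nonzero differences. They are bounded by $4/L$, except for at most $L$ differences at the edge of the sample, which are bounded by one. These two sums are thus at most $c(n/L+L)$, and the lemma follows.
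\end{proof}

\begin{lemma}\label{lem-up}
Uniformly over $\cP(\rho,r)$, the estimators in the deflated method satisfy
\begin{gather}
\nu_2(\hat C_h-C)+\nu_2(\tilde C-C)\le c\phi_T,\qquad\nu_2(\hat C_h^{(q)}-C^{(q)})\le c\psi_T,\label{up1}\\
\nu_2(\check\tau-\tau)\le c\bigl(\phi_T+T^{-a}+\mathbf 1\{\rho=1\}T^{-1/2}\log T\bigr).\label{up2}
\end{gather}
\end{lemma}

\begin{proof}
The choice of $h$ and Assumption \ref{A2} give $\sqrt{h/T}\asymp\phi_T$, $h^q\phi_T\asymp\psi_T$, and
\begin{equation}\label{hs-tail}
\sum_{|\ell|>h/2}|\ell|^p\|\gamma_\ell\|\le ch^p\phi_T,\qquad0\le p\le q .
\end{equation}
Hence \eqref{up1} follows from \eqref{pilot}, used with sample sizes $T$ and $n$. We prove \eqref{up2} in three steps.

\emph{Decoupling.} For $2n<t\le3n$, define $X_t'$ by replacing the $\epsilon_i$, $i\le n$, in $X_t$ by the terms of one independent copy of the innovation sequence. For $4n<t\le5n$, define $X_t''$ by replacing the $\epsilon_i$, $i\le3n$, by the terms of a second independent copy. Put $Z_t^*=(X_{2n+t}'-X_{4n+t}'')/\sqrt2$. Then $(Z_t^*)_{t=1}^n$ is independent of $\mathcal F_n$. It is distributed as a stretch of $(X^{(1)}-X^{(2)})/\sqrt2$, where $X^{(1)}$ and $X^{(2)}$ are independent copies of $X$. That series is centered, has autocovariances $\gamma_\ell$, and satisfies Assumption \ref{A1} with constant $\sqrt2M$.

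Define $\Gamma_k^*$ and $\tau^*$ as $\hat\Gamma_k$ and $\check\tau$, with $Z^*$ in place of $Z$ and with the same projections $P_k$. We have $\nu_4(Z_t-Z_t^*)\le cn^{-\rho}$. By \eqref{lin}, the sums $\sum_tW_\infty((t-s)/L_k)Z_t$ and their starred versions have $\nu_4$ norm at most $c\sqrt{L_k}$. Writing
\[
Z_s\otimes Z_t-Z_s^*\otimes Z_t^*=(Z_s-Z_s^*)\otimes Z_t+Z_s^*\otimes(Z_t-Z_t^*),
\]
we obtain
\begin{equation}\label{step1}
\nu_2(\check\tau-\tau^*)\le2\sum_{k=0}^K\nu_2\bigl(\|\hat\Gamma_k-\Gamma_k^*\|_1\bigr)\le cn^{-\rho}\sum_{k=0}^K\sqrt{L_k}\le cn^{-a}.
\end{equation}

\emph{Conditional bias.} Given $\mathcal F_n$, the $P_k$ are nonrandom. Let $w_\ell^{(k)}=W_\infty(\ell/L_k)-W_\infty(2\ell/L_k)$. Telescoping gives
\begin{equation}\label{cmean}
E(\tau^*\mid\mathcal F_n)=\sum_{|\ell|<n}\Bigl(1-\frac{|\ell|}n\Bigr)W_\infty\Bigl(\frac\ell{L_K}\Bigr)\tr\gamma_\ell-\sum_{k=1}^K\sum_{|\ell|<n}\Bigl(1-\frac{|\ell|}n\Bigr)w_\ell^{(k)}\tr(P_k\gamma_\ell).
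\end{equation}
Since $L_K>n/2$, \eqref{tail} shows that the first sum differs from $\tau$ by at most
\[
c\sum_{m\in\bD}\min\{1,m/n\}m^{-a}\le c(n^{-a}+n^{-1/2}).
\]
If $w_\ell^{(k)}\ne0$, then $|\ell|>2^kh/4\ge h/2$. As $P_k$ has rank at most $4^k$, for such $\ell$ we have
\[
|\tr(P_k\gamma_\ell)|\le2^k\|\gamma_\ell\|\le4h^{-1}|\ell|\|\gamma_\ell\| .
\]
Also $w_\ell^{(k)}\ge0$ and $\sum_kw_\ell^{(k)}\le1$. So by \eqref{hs-tail} with $p=1$, the double sum in \eqref{cmean} is at most $c\phi_T$ in modulus. Thus
\begin{equation}\label{step2}
|E(\tau^*\mid\mathcal F_n)-\tau|\le c(\phi_T+T^{-a}).
\end{equation}

\emph{Conditional variance.} Let $Q_k=I-P_k$, and let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $C$. As in \cite[Lemma 3]{MMMW}, $\sum_{j>J}\lambda_j^2\le\lambda_J\tau\le\tau^2/J$. By the Eckart--Young theorem, $\|Q_k\tilde CQ_k\|$ is the distance from $\tilde C$ to the operators of rank at most $4^k$. It is therefore at most $\|\tilde C-C\|+2^{-k}\tau$, and so
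\[
\|Q_kCQ_k\|\le2\|\tilde C-C\|+2^{-k}\tau .
\]
Apply Lemma \ref{lem-quad} to $\tr\Gamma_0^*$, and Lemma \ref{lem-band} to the other terms of $\tau^*$, conditionally on $\mathcal F_n$. The conditional standard deviation of $\tau^*$ is at most
\begin{multline*}
c\sqrt{h/n}+c\sum_{k=1}^K\sqrt{L_k/n}\,\bigl(\|\tilde C-C\|+2^{-k}+L_k^{-a}+L_k^{-1}+n^{-1/2}\bigr)\\
\le c\Bigl(\sqrt{h/n}+\|\tilde C-C\|+n^{-1/2}\sum_{k=1}^KL_k^{1/2-a}\Bigr).
\end{multline*}
The last term is $O(n^{-1/2})$ if $a>1/2$, $O(n^{-a})$ if $a<1/2$, and $O(n^{-1/2}\log n)$ if $a=1/2$. Taking the $\nu_2$ norm of this bound, and using \eqref{up1}, \eqref{step1} and \eqref{step2}, we get \eqref{up2}.
\end{proof}

{\it Proof of Theorem \ref{th-band}:}
The upper bound follows from \eqref{lip} and Lemma \ref{lem-up}, because $\phi_T+T^{-1/2}\log T\le c\psi_T$.

For the lower bound we use Le Cam's two point method; see \cite[Chapter 2]{Ts}. We compare the member $(L,\theta,N)$ of the family \eqref{fam} with the member $(L,0,N)$, subject to \eqref{fam-cond}. Denote their optimal bandwidths by $h_\theta$ and $h_0$. By \eqref{fam-cov}, passing from $0$ to $\theta$ increases $\|C^{(q)}\|$, decreases $\|C\|$, and decreases $\tau$ by $2L\theta$. If $N=1$, it multiplies $\|C^{(q)}\|$ by at least $1+4L^{q+1}\theta$, and $L^{q+1}\theta\le c$ by \eqref{fam-cond}. Hence
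\begin{equation}\label{sep}
h_\theta/h_0\ge1+cL\theta,\qquad\text{and}\qquad h_\theta/h_0\ge1+cL^{q+1}\theta\quad\text{if }N=1 .
\end{equation}
If $h_\theta/h_0\ge1+\eta$ with $0<\eta\le1$, then $|x/h_0-1|+|x/h_\theta-1|\ge\eta/2$ for every $x$. If in addition the two laws of the sample are within total variation distance $1/2$, integrating against the minimum of their densities gives $R_T(\tilde h)\ge\eta/8$ for every $\tilde h$.

First take $L=T$ and $\theta=T^{-a-1}/4$, with $N$ so large that \eqref{fam-cond} holds. The two series have the same autocovariances at all lags $|\ell|<T$, so the two samples have the same law. Since $L\theta=T^{-a}/4$, we get $R_T(\tilde h)\ge cT^{-a}$.

Next take $N=1$ and $\theta=(LT)^{-1/2}/4$, where $L=\lfloor T^{1/(2q+2r+1)}\rfloor$ if $r<\infty$ and $L=\lfloor\log T/(4d)\rfloor$ if $r=\infty$. In the first case $\theta\le L^{-q-r-1}/4\le L^{-a-1}/4$. In the second case $\theta\le T^{-1/2}\le e^{-2dL}$, and $\theta\le L^{-a-1}/4$ for large $T$. So \eqref{fam-cond} holds. The covariance matrix of $(Y_t^1)_{t=1}^T$ is $I+\Theta$, where the eigenvalues $\kappa_j$ of $\Theta$ lie in $[-1/2,1/2]$ and $\sum\kappa_j^2\le2LT\theta^2$. The Kullback--Leibler divergence between the two samples is thus at most
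\[
\frac12\sum_j\{\kappa_j-\log(1+\kappa_j)\}\le\frac12\sum_j\kappa_j^2\le\frac1{16}.
\]
By Pinsker's inequality their total variation distance is below $1/2$. Since $L^{q+1}\theta\asymp\psi_T$, \eqref{sep} gives $R_T(\tilde h)\ge c\psi_T$. \qed

\medskip
{\it Proof of Theorem \ref{th-trace}:}
In the two pairs of series just used, the values of $\tau$ differ by $2L\theta$, which is of order $T^{-a}$ and $\phi_T$ respectively. The same two point argument gives the lower bound $c(\phi_T+T^{-a})$ for all estimators. The upper bounds for $\check\tau$ are contained in \eqref{up2}, since $T^{-1/2}\log T\le c\phi_T$ when $r<\infty$.

The estimator $\tr\hat C_{h_1}$ with weight $W_\infty$ and $h_1=T^{1/(2a+1)}$ is isotropic. By \eqref{pilot-tr} and \eqref{tr-bias}, its risk is at most $cT^{-a/(2a+1)}$.

Conversely, let $\tilde\tau=\sum A_{st}\langle X_s,X_t\rangle$, where we may assume that $A$ is symmetric. Put
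\[
L=\lceil T^{1/(2a+1)}\rceil,\qquad\theta=L^{-a-1}/4,\qquad\sigma=\sum_{L\le|s-t|<2L}A_{st},
\]
and take $N$ so large that \eqref{fam-cond} holds. Passing from $(L,0,N)$ to $(L,\theta,N)$ lowers $E\tilde\tau$ by $\sigma\theta$ and lowers $\tau$ by $2L\theta$. If $\sigma\le L$, then the bias under one of the two series is at least $L\theta/2=L^{-a}/8$ in modulus. If $\sigma>L$, then $\|A\|_F^2\ge\sigma^2/(2LT)\ge L/(2T)$ by the Cauchy--Schwarz inequality. The member $(L,0,1)$ is a scalar Gaussian series times $e_1$, with covariance matrix $\Sigma\ge I$. Under it,
\[
\operatorname{var}(\tilde\tau)=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\ge2\|A\|_F^2\ge L/T .
\]
In both cases the maximal risk is at least $cT^{-a/(2a+1)}$. \qed

\begin{thebibliography}{99}

\bibitem{An} Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica}, 59:817--858.

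\bibitem{APR} Ayyala, D. N., Park, J., and Roy, A. (2014). Mean vector testing for high dimensional dependent observations. arXiv:1411.3390.

\bibitem{BHR} Berkes, I., Horv\'ath, L., and Rice, G. (2016). On the asymptotic normality of kernel estimators of the long run covariance of functional time series. \emph{Journal of Multivariate Analysis}, 144:150--175.

\bibitem{Bu} B\"uhlmann, P. (1996). Locally adaptive lag-window spectral estimation. \emph{Journal of Time Series Analysis}, 17:247--270.

\bibitem{FM} Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. \emph{The Annals of Statistics}, 20:2057--2070.

\bibitem{GSO} Gambhir, A. S., Stathopoulos, A., and Orginos, K. (2017). Deflation as a method of variance reduction for estimating the trace of a matrix inverse. \emph{SIAM Journal on Scientific Computing}, 39:A532--A558.

\bibitem{Gi} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56:607--617.

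\bibitem{HM} Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. \emph{Probability Theory and Related Fields}, 90:149--173.

\bibitem{HK} H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data. \emph{The Annals of Statistics}, 38:1845--1884.

\bibitem{HKR} Horv\'ath, L., Kokoszka, P., and Reeder, R. (2013). Estimation of the mean of functional time series and a two-sample problem. \emph{Journal of the Royal Statistical Society, Ser.~B}, 75:103--122.

\bibitem{HRW} Horv\'ath, L., Rice, G., and Whipple, S. (2016). Adaptive bandwidth selection in the long run covariance estimator of functional time series. \emph{Computational Statistics and Data Analysis}, 100:676--693.

\bibitem{KSH} Kartsioukas, R., Stoev, S., and Hsing, T. (2023). Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.

\bibitem{LW} Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory}, 26:1218--1245.

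\bibitem{MMMW} Meyer, R. A., Musco, C., Musco, C., and Woodruff, D. P. (2021). Hutch++: Optimal stochastic trace estimation. arXiv:2010.09649.

\bibitem{NW} Newey, W. K. and West, K. D. (1994). Automatic lag selection in covariance matrix estimation. \emph{Review of Economic Studies}, 61:631--653.

\bibitem{NL} Nordman, D. J. and Lahiri, S. N. (2014). Convergence rates of empirical block length selectors for block bootstrap. \emph{Bernoulli}, 20:958--978.

\bibitem{PT} Panaretos, V. M. and Tavakoli, S. (2013). Fourier analysis of stationary time series in function space. \emph{The Annals of Statistics}, 41:568--603.

\bibitem{Po} Politis, D. N. (2003). Adaptive bandwidth choice. \emph{Journal of Nonparametric Statistics}, 15:517--533.

\bibitem{PR} Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. \emph{Journal of Time Series Analysis}, 16:67--103.

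\bibitem{RS} Rice, G. and Shang, H. L. (2016). A plug-in bandwidth selection procedure for long run covariance estimation with stationary functional time series. arXiv:1604.02724. Statements and numbering are quoted from this version.

\bibitem{Sa} Samarov, A. M. (1977). Lower bound for the risk of spectral density estimates. \emph{Problems of Information Transmission}, 13(1).

\bibitem{Ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\end{thebibliography}

\end{document}
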